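# Weighted Unequal Error Protection with Many Short Blocks over a Rayleigh Fading Channel: The Price of Nested Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We send $K$ blocks of $m$ bits at a fixed total rate over a quasi-static Rayleigh fading channel, with an average power constraint and channel state information only at the receiver. The objective is a weighted sum of per-block success probabilities, with weights drawn from a fixed profile. Let $V$ be the limiting value of power-domain superposition with arbitrarily many layers. We prove a converse for all codes whose error terms depend on neither $K$ nor the blocklength. For every $m\ge1$, it shows that $V$ is optimal as $K\to\infty$ if only correct prefixes are rewarded, or if the rate of undetected errors must vanish. Without these restrictions, $V$ can be exceeded. For large $m$ and all $K\ge m^2$, the optimum over all codes is
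$$V+s\kappa\,\frac{\log m}{m}+O\!\left(\frac{\log\log m}{m}\right),$$
with an explicit $\kappa>0$. Here $s=1/2$ for a smooth profile with negative derivative, and $s=1$ for finitely many importance levels of equal size.

**Index Terms:** Fading, unequal error protection, broadcast approach, converse, entropy power.

## I. Introduction

A multi-level reliability interface [2] lets an application hand the network packets of different importance, each useful on its own. Mahmood [1] modeled the network's task as maximizing a weighted sum of per-block success probabilities. He optimized power-domain superposition (PDS) and time-sharing, and observed numerically that performance improves when the message is cut into more blocks.

PDS with successive cancellation decodes a prefix of the blocks, but the objective rewards any subset. Whether decreasing weights make nested decoding optimal was left open in [1]. We answer this question when the number of blocks is large, as it is when a long transmission carries packets of a fixed size. Our results include

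- a non-asymptotic converse for all codes (Theorem 1),
- the exact limit for every block size when decoding is nested or errors must be detected (Theorem 2),
- the exact leading term, for large block sizes, of the gain from dropping these restrictions, for smooth and for step weight profiles (Theorem 3).

We now state the problem. The blocks $B_1,\dots,B_K$ are independent and uniform on $\{0,1\}^m$. For a fixed *total* rate $R>0$, they are encoded into $\mathbf X\in\mathbb C^n$, where $n=\lfloor Km/R\rfloor\ge 1$ and $\mathbb E\|\mathbf X\|^2\le nP$. The receiver knows $H$ and observes
$$\mathbf Y=H\mathbf X+\mathbf Z,\qquad H\sim\mathcal{CN}(0,1),\quad \mathbf Z\sim\mathcal{CN}(\mathbf 0,\mathbf I_n).$$
The gain $\gamma=|H|^2$ is exponential with mean one, so $P$ is the average SNR.

A *profile* is a nonincreasing function $w:[0,1]\to(0,\infty)$ with integral one. It defines the weights $d_k=\int_{(k-1)/K}^{k/K}w$. We single out two kinds.

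- A **smooth profile** is $C^2$ with $w'<0$ on $[0,1]$. Then $d_1>\dots>d_K$, as in [1].
- A **step profile** is constant on each of $T$ equal subintervals. It describes $T$ importance levels, each cut into packets.

The quantity of interest is
$$S(K,m)=\sup_{\text{codes}}\ \sum_{k=1}^K d_k\,\mathbb P(\widehat B_k=B_k).\tag{1}$$
We compare it with two restricted versions. In $S_{\rm nest}(K,m)$, block $k$ is rewarded only if blocks $1,\dots,k$ are all correct. In $S_\epsilon(K,m)$, the decoder may erase blocks, and the expected fraction of blocks that are wrong but not erased must be at most $\epsilon$.

The benchmark $V$ is the value of the continuous broadcast approach of Shamai and Steiner [3], which was optimized for other utilities in [4], [5]. Bergmans' converse [6] and its second-order refinement [7] concern receivers with prescribed messages. In (1), the set of correct blocks can depend on the message and the noise, and its entropy can be proportional to $n$. For fixed $m$, (1) is therefore a joint source-channel broadcast problem with a continuum of receivers. Converses for related problems, with two or finitely many receivers, appear in [8]–[10]. To our knowledge, they do not give the bounds below.

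For a single block, the quasi-static channel has zero dispersion [11], and the Gaussian channel has third-order term $\frac12\log n$ [12]. The latter effect supplies $\frac12\log m$ of the gain in Theorem 3. Our converse uses the deficit in Stam's inequality [13], whose monotonicity is Costa's concavity theorem [14]. A link between such deficits and Gaussian mixtures appears in [15]. The new step is to condition on a smoothed decoder, and to bound its Fisher information, integrated over all gains, by a constant per block.

Section II gives definitions and standard tools, and Section III states the results. Section IV proves Theorems 1 and 2. Sections V and VI prove the two halves of Theorem 3. Two calculations are left to the appendices.

## II. Preliminaries

We write $\log$ for the base-2 logarithm and $\ln$ for the natural one. Information is measured in nats. Set $a=R\ln2$ and $U(z)=\int_0^{\min(z,1)}w$.

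Suppose that PDS makes the blocks at position $z\in[0,1]$ decodable when $\gamma>\tau(z)$. With arbitrarily many layers, its best value is
$$V(R)=\sup\left\{\int_0^1w\,e^{-\tau}\,dz:\ \int_0^1\frac{ae^{az}}{\tau(z)}\,dz\le P\right\},\tag{2}$$
where $\tau:[0,1]\to(0,\infty]$ is nondecreasing.

**Lemma 1.** *There is a $\lambda>0$ for which the following $\tau$ meets the constraint in (2) with equality and is optimal. Let $z^*=\sup\{z\le1:\lambda ae^{az}\le w(z)/e\}$. For $z>z^*$ take $\tau=\infty$. For $z<z^*$ take the solution in $(0,1]$ of*
$$\tau^2e^{-\tau}=\lambda ae^{az}/w(z).\tag{3}$$
*Moreover, $V(R(1-\delta))\le V(R)+\kappa\delta+O(\delta^2)$ as $\delta\to0$, where*
$$\kappa=\int_0^{z^*}w\,\tau e^{-\tau}(1+az)\,dz>0.\tag{4}$$

*Proof:* See Appendix A.

We use the following standard facts. Let $Y=\sqrt t\,X+Z$ in $\mathbb R^N$, with $X$ bounded and $Z$ standard Gaussian, and let $\mathrm{mmse}(t)=\mathbb E\operatorname{tr}\operatorname{Cov}(X|Y)$. Then [16], [17]
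$$\frac{d}{dt}I(X;Y)=\tfrac12\mathrm{mmse}(t),\qquad \mathrm{mmse}'(t)=-\mathbb E\operatorname{tr}\big(\operatorname{Cov}(X|Y)^2\big).\tag{5}$$
The Fisher information of a density $f$ is $\mathcal J=4\int\|\nabla\sqrt f\|^2$, and $\mathcal J(Y)=N-t\,\mathrm{mmse}(t)$. Stam's inequality [13] states that a density on $\mathbb R^N$ with finite second moment and finite $\mathcal J$ has entropy
$$h\ge\frac N2\ln\frac{2\pi eN}{\mathcal J}.\tag{6}$$

## III. Main Results

**Theorem 1.** *Fix any profile and any $K,m$. For every integer $0\le x<m$,*
$$S(K,m)\le V\!\left(R\left(1-\frac xm\right)\right)+w(0)\left[8\cdot2^{-x}+\frac{18(1+P)}{m-x}\right].\tag{7}$$
*For every $0<\epsilon\le e^{-4}$,*
$$S_\epsilon(K,m)\le V(R)+w(0)\left[\sqrt\epsilon+\frac{72(1+P)}{m\ln(1/\epsilon)}\right].\tag{8}$$

**Theorem 2.** *For any profile and every fixed $m\ge1$,*
$$\lim_{K\to\infty}S_{\rm nest}(K,m)=\lim_{\epsilon\downarrow0}\,\limsup_{K\to\infty}S_\epsilon(K,m)=V(R).$$
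*Also, $S(K,m)\to V(R)$ whenever both $K$ and $m$ tend to infinity. PDS approaches all three limits.*

**Theorem 3.** *Let $s=1/2$ for a smooth profile and $s=1$ for a step profile. As $m\to\infty$, uniformly over $K\ge m^2$,*
$$S(K,m)=V(R)+s\kappa\,\frac{\log m}{m}+O\!\left(\frac{\log\log m}{m}\right).\tag{9}$$
*The implied constant depends only on $w$, $R$ and $P$.*

Theorems 1 and 2 are proved in Section IV, and Theorem 3 in Sections V and VI.

Thus, for every sufficiently large fixed $m$, nested decoding has a loss that persists as $n\to\infty$, even with strictly decreasing weights. The best codes perform as PDS would if every block were about $s\log m$ bits shorter.

**Remark 1.** Lossy compression followed by reliable layered transmission cannot attain (9). By Fano's inequality, getting an expected fraction $p$ of the blocks right takes at least $K(mp-1)$ delivered bits. Such a scheme therefore gains at most $w(0)/m$ over $V(R)$.

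**Remark 2.** Take $w\equiv1$ and $R$ large enough that $z^*<1$. Then $RV(R)$ does not depend on $R$ and equals the expected rate $C_{\rm bs}$ of [3]. Lemma 1, applied with both signs of $\delta$, gives $\kappa=V(R)$. The largest expected throughput in correct $m$-bit packets is therefore
$$C_{\rm bs}\left(1+\frac{\log m+O(\log\log m)}{m}\right).$$

**Remark 3.** Theorem 1 also holds for fixed $K$, but it need not be tight there. We do not determine the limit for fixed $K$.

## IV. Proof of Theorems 1 and 2

### A. Side information and hashing

Condition on $\gamma=t$. After a rotation and scaling, the output is $Y_t=\sqrt t\,X+Z$ in $\mathbb R^N$, with $N=2n$ and $\mathbb E\|X\|^2\le NP$.

We allow the receiver finite-valued side information $\Theta$, with $(\Theta,B_1,\dots,B_K)$ independent of the channel. We say that *$b$ bits remain* if, given $\Theta$, the blocks are independent and uniform on sets of size $2^b$. Write
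$$\mu_{k,t}(v)=\mathbb P(B_k=v\mid Y_t,\Theta).$$
At gain $t$, let $p_k(t)$ be the probability that block $k$ is correct, and $\epsilon_k(t)$ the probability that it is wrong and not erased. A bar denotes an average over $k$.

An output with posterior below $y$ is at most $y/(1-y)$ times as likely to be right as wrong. Hence
$$p_k(t)\le\mathbb P\big(\mu_{k,t}(B_k)\ge y\big)+\frac{y}{1-y}\,\epsilon_k(t).\tag{10}$$

An *$x$-bit hash* splits the possible values of each block into $2^x$ equal bins, uniformly at random. It adds the partitions and the bins of the true blocks to $\Theta$, so that $b-x$ bits remain. Given a decoder that does not use this hash, erase every output that lies in the wrong bin. This leaves $p_k(t)$ unchanged and makes $\epsilon_k(t)\le2^{-x}$.

### B. An entropy power bound for smooth lists

A *ramp* is a continuous, piecewise $C^1$ function $\phi:[0,1]\to[0,\pi/2]$. Given ramps $\phi_k$, form random lists $D_k$ by including each value $v$ with probability $\sin^2\phi_k(\mu_{k,t}(v))$. All inclusions are independent given $(Y_t,\Theta)$. The Fisher information of $D_k$ about the channel output, averaged over $(Y_t,\Theta)$, is
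$$F_k(t)=4\,\mathbb E\sum_v\phi_k'(\mu_{k,t}(v))^2\,\|\nabla_y\mu_{k,t}(v)\|^2.$$

**Lemma 2.** *For every encoder and every such $\Theta$, there is a nondecreasing function $\rho\ge0$ with*
$$\int_0^\infty(e^{\rho(t)}-1)\,\frac{dt}{t^2}\le P\tag{11}$$
*such that, for every $t>0$ and every choice of ramps,*
$$\sum_kI(D_k;B_k|\Theta)\le n\rho(t)+\frac{1+tP}{2}\sum_kF_k(t).\tag{12}$$

*Proof:* Put $u(t)=I(X;Y_t|\Theta)/n$ and $\rho=u+\ln(1-tu')$. By (5), $Nu'$ is the mmse given $\Theta$. Linear estimation gives $u'\le P/(1+tP)$, so $1-tu'\ge1/(1+tP)$.

By (5) and Cauchy–Schwarz, $u''\le-(u')^2$. Hence $\rho(0)=0$ and
$$\rho'=-\frac{t\,(u''+(u')^2)}{1-tu'}\ge0.$$
Also $(e^\rho-1)/t^2=-\frac{d}{dt}\big[(e^u-1)/t\big]$ and $0\le(e^u-1)/t\le P$. This proves (11).

Let $D=(D_1,\dots,D_K)$. The score of $Y_t$ given $(D,\Theta)$ is its score given $\Theta$, plus $\nabla_y\ln\mathbb P(D|y,\Theta)$. Given $(Y_t,\Theta)$, the second term is a sum of independent centered terms. Therefore
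$$\mathcal J(Y_t|D,\Theta)=N(1-tu')+\sum_kF_k.$$
We also have $h(Y_t|D,\Theta)=n\ln(2\pi e)+nu-I(D;Y_t|\Theta)$. The conditional densities have locally Lipschitz square roots, so (6) and Jensen's inequality give
$$I(D;Y_t|\Theta)\le nu+n\ln\Big(1-tu'+\frac1N\sum_kF_k\Big)\le n\rho+\frac{1+tP}2\sum_kF_k.$$
Finally, data processing and the conditional independence of the blocks give
$$I(D;Y_t|\Theta)\ge I(D;B_1,\dots,B_K|\Theta)\ge\sum_kI(D_k;B_k|\Theta).\qquad\blacksquare$$

Define $A_k(c,t)=\mathbb E\sum_v(\mu_{k,t}(v)-c)^+$. It lies in $[0,1-c]$.

**Lemma 3.** *The function $A_k(c,t)$ is nondecreasing in $t$. For a fixed ramp and $t_1<t_2$,*
$$\int_{t_1}^{t_2}F_k(t)\frac{dt}t=8\int_0^1\phi_k'(c)^2\,[A_k(c,t_2)-A_k(c,t_1)]\,dc.\tag{13}$$

*Proof:* Realize $\sqrt t\,Y_t=tX+W_t$ with a Brownian motion $W$. Its present value is a sufficient statistic for its past. Thus $\mu_{k,t}(v)$ is a bounded continuous martingale, with quadratic variation $t^{-1}\|\nabla_y\mu_{k,t}(v)\|^2dt$. Monotonicity follows from Jensen's inequality.

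For (13), apply the Itô–Tanaka formula to the convex function
$$\Phi(\mu)=4\int_0^1\phi_k'(c)^2(\mu-c)^+dc,$$
which has bounded second derivative $4(\phi_k')^2$. Then take expectations and sum over $v$. ∎

Two observations turn these lemmas into bounds on (1). First, $te^{-t}(1+tP)\le4e^{-2}(1+P)$, so
$$\mathbb E\Big[\frac{1+\gamma P}2F_k(\gamma)\Big]\le2e^{-2}(1+P)\int_0^\infty F_k(t)\frac{dt}t.\tag{14}$$
Second, suppose that $\bar p(t)\le\rho(t)/(R'\ln2)+r(t)$ with $r\ge0$. Then
$$\mathbb E\sum_kd_kp_k(\gamma)\le\mathbb E\,U(\bar p(\gamma))\le V(R')+w(0)\,\mathbb E\,r(\gamma).\tag{15}$$
The first inequality holds because $w$ is nonincreasing. For the second, $U$ is $w(0)$-Lipschitz, and (11) makes $\tau(z)=\inf\{t:\rho(t)>zR'\ln2\}$ feasible in (2) at rate $R'$.

### C. Counting correct blocks

**Lemma 4.** *If $b$ bits remain, then for every decoder and every $\Lambda\ge1$,*
$$\bar p(t)\le\frac{n\rho(t)}{Kb\ln2}+e^{2\Lambda}\bar\epsilon(t)+r(t),\qquad r\ge0,\qquad\mathbb E\,r(\gamma)\le\frac{18(1+P)}{\Lambda b}.$$

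*Proof:* Let the ramp rise from $0$ to $\pi/2$ linearly in the log-odds $\ln\frac{c}{1-c}$, as the log-odds go from $\Lambda$ to $2\Lambda$. Let it be constant elsewhere. By (13), integrating over the rising part,
$$\int_0^\infty F_k\frac{dt}t\le\frac{2\pi^2}{\Lambda^2}\int\frac{dc}{c^2(1-c)}\le\frac{4\pi^2}\Lambda.$$
So (14) is at most $11(1+P)/\Lambda$.

The list has at most one element, and it is nonempty and wrong with probability at most $e^{-\Lambda}$. The entropy of that event is at most $(1+\Lambda)e^{-\Lambda}\le1/\Lambda$. Conditioning on it, as in Fano's inequality, gives
$$I(D_k;B_k|\Theta)\ge\mathbb P(B_k\in D_k)\,b\ln2-1/\Lambda.$$
By (10), $p_k\le\mathbb P(B_k\in D_k)+e^{2\Lambda}\epsilon_k$. Substitute into (12) and use $12/\ln2<18$. ∎

To obtain (7), apply an $x$-bit hash, Lemma 4 with $\Lambda=1$, and (15). To obtain (8), use no hash and take $\Lambda=\frac14\ln(1/\epsilon)$. This proves Theorem 1.

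We turn to Theorem 2. For the lower bounds, cut $[0,1]$ into $L$ equal layers with thresholds $\tau(i/L)$. By [1, Theorem 2 and Lemma 4], PDS attains these thresholds with power
$$\sum_i\frac{e^{ai/L}-e^{a(i-1)/L}}{\tau(i/L)}\le P.$$
The receiver decodes the layers with thresholds below $\gamma$ and erases the others. Its error probability vanishes as $n\to\infty$, and its value tends to $V(R)$ as $L\to\infty$.

The upper bounds for $S_\epsilon$ and $S$ follow from Theorem 1, with $x=\lceil\log m\rceil$, and Lemma 1.

For $S_{\rm nest}$, merge the blocks into consecutive groups of $g$, and place any left over in $\Theta$. The correct prefix has length at most $g$ times the number of correct groups, plus $g$. Apply a $\lceil\log(gm)\rceil$-bit hash and Lemma 4 to the groups. Then use the concavity of $U$ and the second inequality in (15). Letting $K\to\infty$ and then $g\to\infty$ gives $V(R)$. ∎

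## V. Proof of the Converse in Theorem 3

For $s=1$, use (7) with $x=\lceil\log m\rceil$ and Lemma 1.

Now let $w$ be smooth. A shorter hash will suffice because, in a good code, few blocks have an uncertain outcome at a typical gain. We may assume that the code has value at least $V(R)$. Apply a hash with
$$x=\lceil\tfrac12\log m+2\log\log m\rceil.$$
For the resulting posteriors, set
$$\alpha_k(t)=A_k(1/m,t),\qquad \omega_k(t)=1-\mathbb E\max_v\mu_{k,t}(v),\qquad \sigma_k=\min(\alpha_k,\omega_k).$$
The function $\alpha_k$ is nondecreasing and $\omega_k$ is nonincreasing.

**Lemma 5.** $\mathbb E\,\bar\sigma(\gamma)=O\big(\sqrt{\log m/m}\big)$.

*Proof:* Consider the list consisting of $\widehat B_k$ and all values with posterior above $1/m$. It has at most $m$ elements. Let $q_k(t)$ be the probability that it contains $B_k$. Then $q_k\ge\max(p_k,\alpha_k)$ and $\omega_k\le1-p_k$, so
$$\sigma_k\le\min(q_k,1-q_k)+(q_k-p_k).\tag{16}$$

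Apply a further hash of $2\lceil\log m\rceil$ bits. Output a list element in the revealed bin, or erase if there is none. This decoder succeeds with probability at least $q_k-1/m$ and has $\epsilon_k\le1/m$. Lemma 4, (15) and Lemma 1 give
$$V(R)\le\mathbb E\sum_kd_kp_k\le\mathbb E\sum_kd_kq_k\le\mathbb E\,U(\bar q)\le V(R)+O(\log m/m).\tag{17}$$
Since $w\ge w(1)>0$, it follows that $\mathbb E(\bar q-\bar p)=O(\log m/m)$.

View $(q_k)$ as a step function $q$ on $[0,1]$, and let $c=\min|w'|>0$. Then
$$U(\bar q)-\int wq=\int\big(w(z)-w(\bar q)\big)\big(\mathbf 1\{z<\bar q\}-q\big)\,dz\ge c\int|z-\bar q|\min(q,1-q)\,dz.$$
Split the last integral at $|z-\bar q|=\sqrt{\log m/m}$ and use (17). This gives $\mathbb E\int\min(q,1-q)=O(\sqrt{\log m/m})$. Now apply (16). ∎

Let $I=\lceil\log m\rceil\ge8$ and $y_i=\min(1/2,\,I2^{-i})$ for $0\le i\le I$. For block $k$ at gain $t$, take $y=y_i$, where $i\le I$ is the largest index with $\sigma_k(t)\le2^{-i}$. Then
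$$\max(4/m,\ \sigma_k/2)\le y\le I\,(2\sigma_k+1/m).\tag{18}$$
Use the ramp that rises linearly from $0$ at $y/2$ to $\pi/2$ at $y$. We need three estimates.

*Fisher information.* For $c\ge1/m$, we have $A_k(c,t_2)\le\alpha_k(t_2)$. We also have $1-c-\omega_k(t)\le A_k(c,t)\le1-c$. So, for the ramp with parameter $y_i$, (13) is at most
$$\frac{4\pi^2}{y_i}\min\big(\alpha_k(t_2),\omega_k(t_1)\big).$$
That ramp is used only within the initial interval where $\alpha_k\le2^{-i}$ and the final interval where $\omega_k\le2^{-i}$. Hence
$$\int_0^\infty F_k\frac{dt}t\le8\pi^2\sum_{i=0}^I\frac{2^{-i}}{y_i}\le48\pi^2.$$

*Information in the list.* Every listed value has posterior above $y/2$. By (18),
$$\mathbb E|D_k|\le\min(4\alpha_k/y,\ 1+2\omega_k/y)\le8.$$
The Donsker–Varadhan inequality, with test function $\mathbf 1\{B_k\in D_k\}(m-x)\ln2$, gives
$$I(D_k;B_k|\Theta)\ge\mathbb P(B_k\in D_k)(m-x)\ln2-\ln9.$$

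*Correct outputs missed by the list.* By (10), $p_k\le\mathbb P(B_k\in D_k)+2y\,2^{-x}$. By (18) and Lemma 5, the last term averages to $O(1/m)$ over $k$ and $\gamma$.

Substituting these estimates into (12), (14) and (15) yields
$$S(K,m)\le V\big(R(1-x/m)\big)+O(1/m).$$
Lemma 1 completes the converse. ∎

## VI. Proof of the Achievability in Theorem 3

We use short superposition codes with slightly fewer than $\sqrt m$ layers, decoded jointly. The receiver then guesses one more layer. When weights are tied, it makes a separate guess for each block that this layer might carry.

Throughout, $m$ is large, and $c,C>0$ depend only on $w,R,P$. For a smooth profile, put $T=1$.

### A. Parameters

Let $p=\lceil\ln\ln m\rceil$ and $\eta=p/m$. Let $\ell$ be the largest multiple of $T$ not exceeding $c_0\sqrt{m/p}$, where the small constant $c_0$ is fixed in Section VI-E. Then $\ell^{-2}=O(\eta)$. Put
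$$n_0=\lfloor\ell m/R\rfloor,\qquad L=\lfloor\ell z^*\rfloor,\qquad z'=L/\ell.$$

Restrict (3) to $[0,z']$, and change $\lambda$ by $O(1/\ell)$ so that the power is $P(1-1/m)$. From now on, $\tau$ and $\lambda$ denote these modified quantities. We have $\tau\le3/2$ and
$$\int_0^{z'}we^{-\tau}\,dz\ge V(R)-O(\eta).\tag{19}$$
To see this, evaluate the original Lagrangian of Appendix A. On $[0,z']$, its integrand is within $O(\ell^{-2})$ of its maximum. If $z'<z^*$, then $z^*$ is an interior continuity point of $w$. The maximum then vanishes at $z^*$, so omitting $[z',z^*]$ costs $O(\ell^{-2})$.

On each cell $((j-1)/\ell,j/\ell)$, we have $c\le\tau'\le C$ and $|\tau''|\le C$. Between cells, $\tau$ can only jump upward. Define
$$\beta(z)=\int_z^{z'}\frac{ae^{a(y-z)}}{\tau(y)}\,dy,\qquad\beta_j=\beta(j/\ell).$$
Then $\beta_0=P(1-1/m)$ and $\beta'=-a(1+\tau\beta)/\tau$. By (3) and Fubini's theorem, $\int w\tau^2e^{-\tau}\beta\,dz=\int az\,w\tau e^{-\tau}dz$. Hence
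$$\int_0^{z'}w\,\tau e^{-\tau}(1+\tau\beta)\,dz=\kappa+O(1/\ell).\tag{20}$$

### B. The code

Form $\lfloor K/\ell\rfloor-1$ disjoint groups, each containing one block from each of the $\ell$ cells of $[0,1]$. Each group gets its own $n_0$ channel uses and an independent copy of the random code below. The unused blocks have total weight $O(\ell/K)=O(1/m)$. It therefore suffices to analyze one group, giving its $j$th block the weight $U(j/\ell)-U((j-1)/\ell)$.

**Codebook.** Take a tree of depth $L$ in which each internal node has $M=\lceil2^{m+1}\ln m\rceil$ children. An edge into depth $j$ carries three independently drawn items:

- a codeword with law $\mathcal{CN}(\mathbf 0,(\beta_{j-1}-\beta_j)\mathbf I_{n_0})$,
- the name of a uniformly chosen eligible block,
- a uniform value in $\{0,1\}^m$.

For a smooth profile, only block $j$ is eligible. For a step profile, the eligible blocks are those in the level of cell $j$ that have not been named earlier on the path. Let $k_j$ be the number of eligible blocks.

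**Encoder.** Starting at the root, follow the first edge whose value equals the block that it names, or the first edge if none does. Send the sum of the codewords on this path, which we call the true path.

Each edge matches with probability $2^{-m}$, whatever its name. So the choice of edge is independent of the names on the candidate edges and of all codewords. Some step has no match with probability at most $L/m^2$. We subtract this from the reward and treat all edges of the true path as matching.

**Decoder.** Remove the channel phase, and let the gain be $t\in[t_0,2]$, where $t_0=\tau(0)/2$. A node $v$ of depth $j$, with codeword sum $\mathbf x(v)$, has cost
$$\Gamma(v)=j\nu+n_0\ln(1+t\beta_j)+\frac{\|\mathbf Y-\sqrt t\,\mathbf x(v)\|^2}{1+t\beta_j},\qquad\nu=\ln M+\ln\ln m.$$
This is a version of Fano's sequential decoding metric [18].

The decoder finds the node $\hat v$ of least cost and outputs the values on its path. For each block named on an edge from $\hat v$ to a child, it outputs the value of the cheapest child with that name. If $\gamma>2$, it first adds noise to simulate a uniformly random gain in $[7/4,2]$. We count no reward when $\gamma<t_0$.

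### C. Basic estimates

Fix the noise and the true codewords, and let $t$ vary. A dot denotes a derivative in $t$. The true node of depth $j$ has cost
$$\Gamma_j(t)=n_0\,\mathcal E(j/\ell,t)+j\delta+G_j(t),\qquad\mathcal E(z,t)=az+\ln(1+t\beta(z)).$$
Here $\delta=\nu-n_0a/\ell=O(p)$, and $G_j(t)$ is the last term in the cost, which has mean $n_0$. Let $J=J(t)$ minimize $\Gamma_j(t)$. Direct differentiation gives
$$\partial_z\mathcal E=\frac{a(\tau-t)}{\tau(1+t\beta)},\qquad\partial_z\partial_t\mathcal E=-\frac{a(1+\tau\beta)}{\tau(1+t\beta)^2}.\tag{21}$$

**Lemma 6.** *The following hold, with suprema over $t\in[t_0,2]$ and with $C$ independent of $c_0$.*

1. *For $2\le r\le n_0$ and $i\in\{0,1\}$,*
$$\big\|\sup_t|\partial_t^i(G_j-G_l)|\big\|_r\le C\sqrt{rm|j-l|},\qquad\big\|\sup_t|G_j-n_0|\big\|_r\le C\sqrt{rn_0}.$$
2. *Condition on the noise and the true codewords, and suppose $G_{j-1}(t)\ge n_0/2$. A given false child of the true node of depth $j-1$ has cost at most $\Gamma_{j-1}+x$ with probability at most $Ce^{x-\nu}/\sqrt m$.*

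*Proof:* See Appendix B.

If $v'$ is a child of $v$ along a false edge, Gaussian convolution shows that averaging $e^{-\Gamma(v')}$ over that edge's codeword gives $e^{-\nu-\Gamma(v)}$. Also $Me^{-\nu}=1/\ln m$. Summing over all generations and using Markov's inequality, we get, conditionally on the noise and the true codewords,
$$\mathbb P(\hat v\text{ branches off the true path after depth }l)\le\frac2{\ln m}\,e^{-(\Gamma_l-\Gamma_J)}.\tag{22}$$

### D. The decoded prefix loses only $O(\eta)$

By (21), $\mathcal E(\cdot,t)$ is minimized at $z(t)=\sup\{z\le z':\tau(z)\le t\}$, where $\sup\emptyset=0$. Call the minimum $\mathcal E^*(t)$. Then
$$\mathcal E(z,t)-\mathcal E^*(t)\ge c\,(z-z(t))^2.$$
Let $j_0$ be the integer nearest to $\ell z(t)$. Both endpoints and all jumps of $\tau$ are grid points, so $\mathcal E(j_0/\ell,t)-\mathcal E^*(t)\le C\ell^{-2}$.

For $|j-j_0|\ge C$, the event $J=j$ forces $|G_j-G_{j_0}|\ge c\sqrt m\,|j-j_0|^2$. Lemma 6 with $r=4$ gives $\mathbb P(J=j)\le C|j-j_0|^{-6}$. Summing over $j$ with Cauchy–Schwarz, we obtain
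$$\mathbb E|J-j_0|\le C,\qquad\mathbb E|G_J-G_{j_0}|+\mathbb E|\dot G_J-\dot G_{j_0}|\le C\sqrt m.$$
Put $\Psi=\Gamma_J/n_0-1-\mathcal E^*$. We have $\Gamma_J\le\Gamma_{j_0}$, $\mathbb EG_{j_0}=n_0$ and $\mathbb E\dot G_{j_0}=0$. Therefore, uniformly in $t$,
$$\mathbb E[\mathcal E(J/\ell,t)-\mathcal E^*]=O(\eta),\qquad\mathbb E\Psi=O(\eta),\qquad\mathbb E\dot G_J/n_0=O(\eta).\tag{23}$$

We next show that the fluctuations of $J$ cancel to first order when averaged over the fading. Set
$$\chi(t)=\lambda e^{\mathcal E^*(t)}/t,\qquad Q(z,t)=e^{-t}U(z)+\chi(t)\,\partial_t\mathcal E(z,t).$$
By (3) and (21),
$$\partial_zQ=\lambda ae^{az}\left[\frac{e^{\tau-t}}{\tau^2}-e^{\mathcal E^*-\mathcal E}\,\frac{1+\tau\beta}{t\tau(1+t\beta)}\right].$$
The monotonicity of $\tau$ gives $0\le\mathcal E-\mathcal E^*\le C|\tau-t|$. Hence $|\partial_zQ|\le C|\tau-t|\le C'|\partial_z\mathcal E|$. Integrating from $z(t)$ gives
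$$|Q(z,t)-Q(z(t),t)|\le C\,(\mathcal E(z,t)-\mathcal E^*(t)).\tag{24}$$

The function $\Psi$ is absolutely continuous. By the envelope theorem, for almost every $t$,
$$\dot\Psi=\partial_t\mathcal E(J/\ell,t)-\partial_t\mathcal E(z(t),t)+\dot G_J/n_0.$$
Apply (24) with $z=J/\ell$ and use (23):
$$\int_{t_0}^2e^{-t}\,\mathbb E[U(J/\ell)-U(z(t))]\,dt=-\mathbb E\int_{t_0}^2\chi\dot\Psi\,dt+O(\eta)=O(\eta).\tag{25}$$
The last step is an integration by parts, using (23) and the boundedness of $\chi$ and $\dot\chi$.

For $t\in[7/4,2]$, we have $t-\tau\ge1/4$, so $U(z')-U(z)\le C(\mathcal E-\mathcal E^*)$. By (23), $\mathbb E\,U(J/\ell)\ge U(z')-O(\eta)$ on that interval. This handles gains above $2$.

It remains to account for decoding errors. Branching off after depth $l$ loses at most $w(0)(J-l)^+/\ell$ relative to $U(J/\ell)$. By (21) and Lemma 6 with $r=4$, outside an event of probability $O(\ell/m^2)$,
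$$\dot\Gamma_l-\dot\Gamma_j\ge cm(j-l)\qquad\text{for all }t\text{ and all }j>l.$$
Then $\Delta_l=\Gamma_l-\min_{j>l}\Gamma_j$ increases in $t$. Where $J>l$, we have $\Delta_l=\Gamma_l-\Gamma_J\ge0$ and, almost everywhere, $\dot\Delta_l\ge cm(J-l)$. Thus
$$\int_{t_0}^2(J-l)^+e^{-(\Gamma_l-\Gamma_J)}dt\le\frac1{cm}.$$
Summing over $l$ and using (22), the loss from errors is $O(1/m)$. Together with (19) and (25), the correctly decoded part of the first $J$ true edges earns at least $V(R)-O(\eta)$.

### E. The gain from guessing

Fix $1\le j\le L$. Put $t_j=\tau((j-\frac12)/\ell)$ and $x_j=\ln(k_j\sqrt m)$. Consider the window $|t-t_j|\le(\inf\tau')/(4\ell)$. By (21), the mean increments $\mathbb E(\Gamma_l-\Gamma_{l-1})$ behave as follows in this window.

- For $l<j$, they are at most $-cm/\ell$.
- For $l>j$, they are at least $cm/\ell$.
- For $l=j$, the mean increment is $O(m/\ell^2+p)$ at $t_j$, by the midpoint rule. Its slope is
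$$-\frac{m\ln2}{t_j(1+t_j\beta_j)}\,\big(1+O(1/\ell)\big).\tag{26}$$

Let $\mathcal G_j$ be the event that, for all $t$ and $l$,
$$|G_l-G_{j-1}|\le c_1\frac m\ell\,|l-j+1|,\qquad|\dot G_j-\dot G_{j-1}|\le\frac m\ell,\qquad G_{j-1}\ge\frac{n_0}2.$$
Here $c_1$ is small compared with the constants above. Apply Lemma 6 with $r=p$, Markov's inequality and a union bound over $l$. If $c_0$ is small enough compared with $c_1$, then
$$\mathbb P(\mathcal G_j^c)\le Ce^{-p}\le C/\ln m.$$

On $\mathcal G_j$, the increment $\Gamma_j-\Gamma_{j-1}$ still has slope (26). Across the window it falls from above $cm/\ell>x_j$ to below zero. It therefore lies in $(0,x_j]$ on an interval of gains of length
$$\frac{x_j\,t_j(1+t_j\beta_j)}{m\ln2}\,\big(1+O(1/\ell)\big).$$
On that interval, $\Gamma_l\ge\Gamma_{j-1}+cm/\ell$ for $l\notin\{j-1,j\}$, and so $J=j-1$. In particular, the intervals for different $j$ are disjoint.

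Fix a gain in this interval. By (22), $\hat v$ is the true node of depth $j-1$, except with probability $C/\ln m$. A false child of that node has the same name as the true child with probability $1/k_j$. By Lemma 6, the probability that some such child is cheaper than the true one is at most
$$\frac M{k_j}\cdot\frac{Ce^{x_j-\nu}}{\sqrt m}=\frac C{\ln m}.$$
Outside these events, the decoder also gets the $j$th true edge right. The additional reward is at least
$$\big(1-O(1/\ln m)\big)\sum_{j=1}^L\Big[U\big(\tfrac j\ell\big)-U\big(\tfrac{j-1}\ell\big)\Big]\,t_je^{-t_j}(1+t_j\beta_j)\,\frac{x_j}{m\ln2}.\tag{27}$$

For a smooth profile, $x_j=\frac12\ln m$. For a step profile, $k_j$ runs down from $\ell/T$ within each level, so
$$\frac1\ell\sum_j|x_j-\ln m|\le\ln(T\sqrt m/\ell)+1=O(p).$$
In both cases, (20) shows that (27) equals $s\kappa\log m/m+O(\eta)$.

### F. A deterministic code

Over the ensemble and the messages, the $n'=\Theta(Km)$ transmitted symbols are i.i.d. $\mathcal{CN}(0,P(1-1/m))$. The message-averaged energy of a realization is a conditional expectation of their total energy, so its variance is at most $n'P^2$. By Chebyshev's inequality, it exceeds $nP$ with probability at most $m^2/n'=O(1/m)$.

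Some realization therefore meets the power constraint and has value at least $V(R)+s\kappa\log m/m-O(\eta)$. Replacing the randomized decoder by blockwise maximum a posteriori decoding can only increase this value. ∎

## Appendix A: Proof of Lemma 1

For $c>0$, let $\mathcal H(c)=\max_{0<\tau\le\infty}(e^{-\tau}-c/\tau)$. Since $\max_\tau\tau e^{-\tau}=1/e$, we have $\mathcal H(c)=0$ for $c\ge1/e$. For $c<1/e$, the maximizer is the root in $(0,1)$ of $\tau^2e^{-\tau}=c$, and $\mathcal H'(c)=-1/\tau$. Weak duality gives
$$V(R)\le\lambda P+\int_0^1w(z)\,\mathcal H\!\left(\frac{\lambda ae^{az}}{w(z)}\right)dz.\tag{28}$$
The argument of $\mathcal H$ strictly increases with $z$, so the pointwise maximizer is nondecreasing. Its power varies continuously from $\infty$ to $0$ as $\lambda$ increases. When the power equals $P$, (28) is an equality.

Keep this $\lambda$, and replace $a$ by $a(1-\delta)$ in (28). The argument $c$ changes by $-c(1+az)\delta+O(\delta^2)$. It crosses $1/e$ only on a set of measure $O(|\delta|)$, because $\ln c$ grows at rate at least $a$ in $z$. That set contributes an error of $O(\delta^2)$. Elsewhere, Taylor's theorem applies, and the first-order term is $\kappa\delta$. ∎

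## Appendix B: Proof of Lemma 6

*Part 1.* The variable $G_j(t)$ is a sum of $n_0$ independent copies of $|g_j(t)|^2$, where
$$g_j(t)=\frac{Z+\sqrt t\,X_{>j}}{\sqrt{1+t\beta_j}}$$
and $X_{>j}$ is one coordinate of the sum of the true codewords deeper than $j$. The variable $g_j$ and its first two derivatives are centered Gaussians of variance $O(1)$. For $g_j-g_l$, the corresponding variances are $O(|j-l|/\ell)$.

Write $|g_j|^2-|g_l|^2=\operatorname{Re}[(g_j-g_l)\overline{(g_j+g_l)}]$, and note that $\mathbb E|g_j(t)|^2\equiv1$. This difference and its first two derivatives are therefore centered, with subexponential norm $O(\sqrt{|j-l|/\ell})$.

By Bernstein's inequality, a sum of $n_0$ independent centered variables of subexponential norm $\theta$ has $L^r$ norm at most $C\theta(\sqrt{rn_0}+r)$. Combine this with $n_0/\ell\le m/R$ and
$$\sup_t|f|\le C\int_{t_0}^2(|f|+|\dot f|)\,dt.$$
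This proves the first bound. The same argument applied to $|g_j|^2-1$ proves the second.

*Part 2.* We use the change of measure behind [19, Lemma 47]. For the false child $v'$, put $\imath=\Gamma_{j-1}+\nu-\Gamma(v')$. The weight $e^{\imath}$ has mean one. It turns the prior law of the child's codeword into its Gaussian posterior given the residual at depth $j-1$.

Under that posterior,
$$\imath=\text{const}-\big\|\varrho\,\mathbf g+\sqrt{1-\varrho^2}\,\mathbf N\big\|^2,\qquad\varrho^2=\frac{1+t\beta_j}{1+t\beta_{j-1}},$$
where $\mathbf N\sim\mathcal{CN}(\mathbf 0,\mathbf I_{n_0})$, $\|\mathbf g\|^2=G_{j-1}$ and $1-\varrho^2=\Theta(1/\ell)$.

The squared norm equals $(\varrho\|\mathbf g\|+\sqrt{1-\varrho^2}\,N_1)^2$ plus an independent term, with $N_1\sim\mathcal N(0,1/2)$. Except with probability $O(1/m)$, the quantity in parentheses is at least $\varrho\|\mathbf g\|/2$. In that range, its square has derivative at least $c\sqrt m$ in $N_1$. Hence $\imath$ lies in any given unit interval with posterior probability at most $C/\sqrt m$. Returning to the prior,
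$$\mathbb P(\imath\ge\nu-x)\le\sum_{i\ge0}e^{-(\nu-x+i)}\frac C{\sqrt m}\le\frac{C'e^{x-\nu}}{\sqrt m}.\qquad\blacksquare$$
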